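# A SHORT CONVERGENCE PROOF FOR THE CONTINUOUS FLETCHER–REEVES MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hajba's theorem on the convergence of the continuous Fletcher–Reeves model to the minimum point of a strongly convex function. The proof consists of one identity and the definition of strong convexity. It needs only a part of the original conditions on the coefficients and no Lipschitz condition on the gradient. Under these conditions it also gives an exponential rate.

## 1. Preliminaries

Consider the minimization of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ which is strongly convex with modulus $\kappa>0$. With the normalization used in [5], this means that

$$(1)\qquad \langle f'(u),v-u\rangle\le f(v)-f(u)-\kappa\|v-u\|^2\qquad(u,v\in\mathbb R^n).$$

By (1), $f(v)\to\infty$ as $\|v\|\to\infty$, so $f$ has a minimum point $x_*$. Putting $u=x_*$ gives

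$$(2)\qquad \kappa\|v-x_*\|^2\le f(v)-f(x_*),$$

so the minimum point is unique.

As a continuous counterpart of the conjugate gradient method of Fletcher and Reeves [3], Hajba [5] introduced the system

$$(3)\qquad \dot x=\alpha(t)p,\qquad \dot p=-f'(x+\alpha(t)p)+(\beta(t)-1)p\qquad(t\ge t_0),$$

started from $x(t_0)=x_0$, $p(t_0)=-f'(x_0)$. Here $\alpha>0$ is continuously differentiable and $\beta\le0$ is continuous. Throughout the paper we write

$$\gamma(t)=\frac{\dot\alpha(t)}{\alpha(t)}+\beta(t).$$

The main theorem of [5] is its Proposition 3, which states the following. *Suppose, in addition, that $f'$ is Lipschitz continuous with constant $L$, that*

$$(4)\qquad 0\le\gamma\le\min\Big(2\kappa\alpha,\ 1-\kappa\alpha-\frac{L^2\alpha}{4\kappa}\Big)\qquad(t>t_0),$$

*and that*

$$(5)\qquad \sup_{t\ge t_0}(\alpha+\beta)<\infty,\qquad \int_{t_0}^\infty(\gamma-\kappa\alpha)\,dt=-\infty.$$

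*Then along every trajectory, as $t\to\infty$,*

$$(6)\qquad f(x(t))\to f(x_*),\qquad x(t)\to x_*,\qquad x(t)+\alpha(t)p(t)\to x_*.$$

This is the theorem we reprove. The other propositions of [5] concern a simplified system and quadratic functions, under different conditions, and are not treated here. The later paper [6] deals with merely convex functions by Tikhonov regularization.

The proof in [5] uses the Lyapunov function $\frac12\|x+\alpha p-x_*\|^2+\frac12\alpha^2\|p\|^2$. Its derivative contains the product $\langle p,f'(x+\alpha p)\rangle$, which has no definite sign and is absorbed into the other terms by means of the Lipschitz condition. This is the origin of the term $L^2\alpha/(4\kappa)$ in (4). The resulting differential inequality has a variable coefficient, and the proof is completed by the integral condition in (5) and a Gronwall-type lemma. We use a Lyapunov function for which the two gradient terms telescope under (1), so that none of these steps is needed.

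The ingredients come from work on accelerated gradient methods. Our Lyapunov function has the form used by Luo and Chen [7, Lemma 3.2], following Wilson, Recht and Jordan [9], for a flow whose gradient is evaluated at $x$. Luo and Chen also rewrite the mixed term by means of squared norms, as we do. Muehlebach and Jordan [8, Appendix A.1] add two convexity inequalities through the shifted point. The shifted point serves as a state variable in the averaging method of Attouch, Boţ and Nguyen [1]. Exponential convergence for equations with a shifted gradient and constant coefficients is proved in [2], [4] and [8]. What we add is identity (9) below for the variable-coefficient system (3). In it, each of the conditions $\gamma\le2\kappa\alpha$, $\gamma\ge0$ and $\beta\le0$ controls the coefficient of one square.

## 2. Convergence of the continuous Fletcher–Reeves model

By a trajectory we mean a solution of (3) with arbitrary initial values at $t_0$, continued to the right as far as possible. Trajectories exist by Peano's theorem.

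**Proposition 1.** *Suppose that*

1. *$f$ is continuously differentiable and satisfies (1) with $\kappa>0$;*
2. *$\alpha>0$ is continuously differentiable and $\beta\le0$ is continuous on $[t_0,\infty)$;*
3. *$0\le\gamma(t)\le2\kappa\alpha(t)$ for $t>t_0$.*

*Put $c=\min(1,2\kappa\alpha(t_0))$. Then every trajectory of (3) is defined on $[t_0,\infty)$, and the function*

$$g(t)=f(x(t))-f(x_*)+\frac{\|x(t)+\alpha(t)p(t)-x_*\|^2}{2\alpha(t)}$$

*satisfies*

$$(7)\qquad g(t)\le g(t_0)\,e^{-c(t-t_0)}.$$

*The first two limits in (6) hold. If $\alpha$ is bounded, the third holds as well.*

This contains Hajba's theorem, because (4) implies both assumption 3 and the bound $\alpha\le1/\kappa$.

**Proof.** After a translation we may take $x_*=0$ and $f(x_*)=0$. With $y=x+\alpha p$, the system (3) becomes

$$(8)\qquad \dot x=y-x,\qquad \dot y=\gamma\,(y-x)-\alpha f'(y),$$

and $g=f(x)+\|y\|^2/(2\alpha)$. Since $\dot\alpha/\alpha=\gamma-\beta$ and $2\langle y,y-x\rangle-\|y\|^2=\|y-x\|^2-\|x\|^2$, we have

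$$(9)\qquad\begin{aligned}
\dot g&=\langle f'(x),y-x\rangle-\langle f'(y),y\rangle+\frac{2\gamma\langle y,y-x\rangle-(\gamma-\beta)\|y\|^2}{2\alpha}\\
&=\langle f'(x),y-x\rangle-\langle f'(y),y\rangle+\frac{\gamma\|y-x\|^2-\gamma\|x\|^2+\beta\|y\|^2}{2\alpha}.
\end{aligned}$$

By assumptions 2 and 3, the last fraction is at most $\kappa\|y-x\|^2$. Applying (1) to the pairs $(x,y)$ and $(y,0)$, we obtain

$$\begin{aligned}
\dot g&\le\big[f(y)-f(x)-\kappa\|y-x\|^2\big]+\big[-f(y)-\kappa\|y\|^2\big]+\kappa\|y-x\|^2\\
&=-f(x)-\kappa\|y\|^2\ \le\ -c\,g.
\end{aligned}$$

The last step uses $\alpha(t)\ge\alpha(t_0)$, which holds because $\dot\alpha/\alpha=\gamma-\beta\ge0$. Thus $e^{ct}g(t)$ is non-increasing, which gives (7) as long as the trajectory exists.

By (2) and the definition of $g$,

$$(10)\qquad \kappa\|x\|^2\le f(x)\le g,\qquad \|y\|^2\le2\alpha g.$$

Hence $x$ and $p=(y-x)/\alpha$ stay bounded on bounded time intervals, so the trajectory is defined on all of $[t_0,\infty)$. The stated limits follow from (7) and (10). $\diamond$

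**Remark 1.** The proof uses neither the Lipschitz condition nor (5), and it needs no smallness of $\alpha$. For example, it applies to $f(x)=\|x\|^2+\|x\|^4$ with $\beta\equiv0$ and any constant $\alpha>0$. For bounded $\alpha$, in particular under the hypotheses of Hajba's theorem, (7) and (10) show that all three limits in (6) are approached exponentially fast.

**Remark 2.** For bounded $\alpha$, the limits (6) remain valid if assumption 3 is weakened to $\gamma\ge0$. Keep the normalization of the proof. The function $\alpha$ is still non-decreasing, and $\gamma\le\dot\alpha/\alpha$. By (2), the last fraction in (9) is therefore at most

$$\frac{\gamma}{\alpha}\big(\|x\|^2+\|y\|^2\big)\le\frac{2\gamma}{c}\,g\le\frac{2\dot\alpha}{c\,\alpha}\,g.$$

The two gradient terms in (9) still add up to at most $-cg$. Integrating, we get

$$g(t)\le g(t_0)\Big(\frac{\alpha(t)}{\alpha(t_0)}\Big)^{2/c}e^{-c(t-t_0)},$$

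and (10) applies as before. In particular, Hajba's theorem also holds if the modulus of convexity is defined with $\kappa/2$ in place of $\kappa$ in (1).
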